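# Phase Transitions of Structural Dimension Reduction in Random Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The directed convex hull of a query is the smallest set containing the query variables onto which a Bayesian network can be collapsed. This work determines the hull in an Erdős–Rényi directed acyclic graph with $n$ vertices and any edge probability tending to zero. With high probability, the hull either equals the query or differs, by polylogarithmically many vertices, from the ancestral graph with its pendant trees removed. For random queries of any size we obtain its size in closed form. A query of bounded size has three sharp thresholds, each of order $\log n/n$. The first is discontinuous: a single edge raises both the size and the treewidth of the hull from a constant to a power of $n$. Beyond the third, no ancestor of the query can be collapsed. All proofs are given in the appendix.

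## 1. Introduction

A Bayesian network (BN) describes a joint distribution by a directed acyclic graph (DAG). A probabilistic query usually concerns a small part of the network, so one tries to discard variables before answering it. The classical step is to delete the barren vertices, which leaves the ancestors of the query (Shachter, 1986). Lin and Druzdzel (1997) also sum out nuisance vertices, which lie on no active path between the evidence and the target.

Collapsibility describes how far such a reduction can go if the marginal model is to be the model of the induced subgraph (Xie and Geng, 2009). Heng, Guo and Sun (2026) showed that, under faithfulness, the smallest collapsible set containing a query $R$ is its directed convex hull $\mathrm{CH}(R)$. They gave a polynomial-time algorithm for it and simulated the *dimension reduction capability*
$$\mathrm{DRC}(R)=1-|\mathrm{CH}(R)|/n$$
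on random DAGs. In their experiment it falls from about 98% to about 37% as the average degree grows. Directed convexity has since been applied to causal effects (Deng et al., 2026) and to decomposition (Heng, Hu and Sun, 2026).

We ask what the hull of a typical network is, and how much smaller it is than the set of ancestors. To our knowledge, no theoretical result on this question is available.

Our model is the random DAG of Barak and Erdős (1984), a standard source of synthetic BNs. Its ancestor sets are well understood. Simon, Crippa and Collenberg (1993) described their sizes by a birth process, and Pittel and Tungol (2001) found their phase transition at $\log n/n$. Janson (2023) and Burghart (2026) study reachable sets in a different model with fixed degrees. On the statistical side, Feigenbaum et al. (2023) bound the probability of d-separation in dense random DAGs, and Reisach et al. (2026) study the vertices that share an ancestor with a given vertex. These results do not determine the hull, which is an iterated closure and is not monotone in the edge set.

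Our contributions are the following.

- For every query, we show that the hull is with high probability either trivial or almost equal to a set obtained in linear time by deleting leaves (Theorem 1).
- We find an exact distributional identity for that set and deduce a formula for its size (Proposition 2 and Theorem 2).
- For bounded queries, we locate three thresholds and show that the first is crossed by an explosion at a single edge (Theorems 3 and 4).
- We compute the limiting dimension reduction capability for bounded and for linear-size queries (Corollary 2 and Theorem 5).

Section 2 fixes notation. Section 3 introduces the ancestral core, and Section 4 compares it with the hull in random networks. Section 5 treats the dimension reduction capability, and Section 6 concludes.

## 2. Preliminaries

Let $G=(V,E)$ be a DAG and $G_S$ its subgraph induced by $S$. We write $pa(v)$ and $ch(v)$ for the parents and children of $v$, and $fa(v)=pa(v)\cup\{v\}$. Every vertex counts as its own ancestor, and $An(S)$ is the set of ancestors of vertices in $S$. Paths, cycles, connectedness and treewidth refer to the underlying undirected graph unless stated otherwise.

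An interior vertex of a path is a *collider* if both of its path edges point to it. A *trek* is a path without colliders.

**Definition 1 (D-convexity; Heng, Guo and Sun, 2026).** An *inducing path* of $H\subseteq V$ is a path between non-adjacent $u,v\in H$ such that every interior vertex in $H$ is a collider and every collider lies in $An(\{u,v\})$. The set $H$ is *d-convex* if it has no inducing path.

Intersections of d-convex sets are d-convex (Heng, Guo and Sun, 2026, Theorem 2). Hence every $R$ has a smallest d-convex superset $\mathrm{CH}(R)$, its *d-convex hull*.

We call $R$ *linked* if two of its vertices have a common ancestor or, equivalently, are joined by a trek.

**Definition 2 (Random DAG).** The graph $\mathbb D(n,p)$ has vertex set $[n]=\{1,\dots,n\}$. For each $j>i$ it contains the edge $j\to i$ independently with probability $p$.

Ancestors thus have larger labels. The query is always independent of the graph. Throughout,
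$$A=An(R),\qquad m=|A|,\qquad a=pm,\qquad q=1-p,\qquad \ell=\log n .$$
Limits are taken as $n\to\infty$, and "w.h.p." means with probability tending to one.

## 3. The ancestral core with its properties

**Definition 3 (Ancestral core).** A vertex of $A$ is a *seed* if it belongs to $R$ or has at least two children in $A$. The *ancestral core* $T(R)$ is the set of vertices of $A$ that have a seed among their ancestors.

A vertex of $A\setminus T(R)$ has exactly one child in $A$ and no parent in $T(R)$. A vertex of $T(R)\setminus R$ has at least two neighbours in $T(R)$. The core is therefore what remains of $G_A$ when leaves outside $R$ are deleted repeatedly, which takes linear time. This is a crude form of the removal of nuisance vertices.

**Proposition 1.** In every DAG, $T(R)$ is d-convex, so that $R\subseteq \mathrm{CH}(R)\subseteq T(R)\subseteq A$. If $R$ is not linked, then $\mathrm{CH}(R)=R$.

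**Example 1.** The Asia network, as labelled by Heng, Guo and Sun, consists of $a\to b\to c\to d$, $f\to e\to c\to h$ and $f\to g\to h$. For $R=\{d,h\}$, the core is $\{c,d,e,f,g,h\}$ and the hull is $\{c,d,h\}$. Subdividing $f\to g$ makes the difference arbitrarily large.

The next two lemmas supply lower bounds on the hull.

**Lemma 1.** A d-convex set contains every induced trek whose endpoints it contains.

**Lemma 2.** Let $H$ be d-convex and let $K$ be a connected component of $G_{An(H)\setminus H}$. Let $N(K)$ be the set of neighbours of $K$ in $An(H)\setminus K$. Then some vertex $z$ satisfies $z\in N(K)\subseteq fa(z)$.

## 4. The d-convex hull of a random network

In a random network, large gaps of the kind in Example 1 do not occur for linked queries.

**Theorem 1 (All or nothing).** Let $G=\mathbb D(n,p)$ with $p\to0$, and let $R=R_n$ be any set of at least two vertices. W.h.p. both of the following hold.

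1. If $R$ is linked, then $|T(R)\setminus \mathrm{CH}(R)|\le \ell^{21}$.
2. If $a\ge 10\log \ell$, then $\mathrm{CH}(R)=T(R)$.

It remains to measure the core. We use the following exact identity.

**Proposition 2.** Put each vertex of $\mathbb D(n,p)$ in $R$ independently with probability $\rho\in(0,1)$. Condition on $A$ and relabel it as $[m]$ in increasing order. There is a function $\psi$ such that, for all $S\subseteq[m]$,
$$\mathbb P\{T(R)=S\}=\psi(|S|)\prod_{j\in[m]\setminus S}(j-1).$$

Given its size, the core is thus distributed as the set of successes in independent trials with probabilities $\theta/(\theta+j-1)$, conditioned on their number. These are the trials of the Feller coupling for the Ewens sampling formula (Arratia, Barbour and Tavaré, 2003). The appropriate $\theta$ can be read off from the largest labels, where almost every core vertex is a seed. This leads to the function
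$$\Psi(x)=\frac{x\log(1/x)}{1-x},\qquad \Psi(0)=0,\quad \Psi(1)=1 .$$

**Theorem 2 (Size of the core).** Let $p\to0$ and $1\le k=k(n)<n$, and let $R$ be a uniformly random $k$-subset of $[n]$. Put
$$\rho=\frac kn,\qquad \beta=1-\frac{(1-\rho)a}{e^{a}-1+\rho}.$$
With probability $1-n^{-\omega(1)}$,
$$|T(R)|=(1+o(1))\,m\Psi(\beta)+O(\ell^{11}).$$
If $k$ is bounded, the same holds for every deterministic $k$-set $R$.

Proposition 1 and Theorems 1 and 2 together give the size of the hull.

**Corollary 1.** In the setting of Theorem 2, w.h.p. either $R$ is not linked and $\mathrm{CH}(R)=R$, or $R$ is linked and
$$|\mathrm{CH}(R)|=(1+o(1))\,\frac{\beta\log(1/\beta)}{1-\beta}\,|An(R)|+O(\ell^{21}).$$

## 5. Dimension reduction capability

### 5.1. Queries of bounded size

Fix $k\ge2$ and let $R=\{r_1<\dots<r_k\}$. Assume that
$$1-r_1/n\to u_1,\qquad 1-r_2/n\to u_2,\qquad u_1>u_2>0 .$$
For a uniformly random query, $(u_1,u_2)$ is distributed as the two largest values $(U_1,U_2)$ among $k$ independent uniform variables on $[0,1]$.

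**Theorem 3 (Four phases).** Let $p\sim\lambda\ell/n$ with $\lambda>0$ fixed. The following hold w.h.p.

1. If $\lambda<1/(u_1+u_2)$, then $m=n^{\lambda u_1+o(1)}$ and $\mathrm{CH}(R)=R$.
2. If $1/(u_1+u_2)<\lambda<1/u_1$, then $m=n^{\lambda u_1+o(1)}$ and
$$|\mathrm{CH}(R)|=\Bigl(\frac12+o(1)\Bigr)pm^2\log\frac1{pm}=n^{2\lambda u_1-1+o(1)}.$$
The treewidth of $G_{\mathrm{CH}(R)}$ is also $n^{2\lambda u_1-1+o(1)}$.
3. If $1/u_1<\lambda<2/u_1$, then $m\sim(u_1-1/\lambda)n$ and $|A\setminus \mathrm{CH}(R)|=n^{2-\lambda u_1+o(1)}$.
4. If $\lambda>2/u_1$, then $m\sim(u_1-1/\lambda)n$ and $\mathrm{CH}(R)=A$.

The middle threshold is the known transition of the ancestor set. Below it, the hull improves on the deletion of barren vertices by a polynomial factor. Above it, the hull removes a vanishing fraction of the ancestors, and from twice that density onwards it removes none.

The exponent in phase 2 does not tend to zero at the first threshold. To examine this discontinuity, give the pairs $j>i$ independent uniform labels in $[0,1]$, and let $G(p)$ contain the edges with label at most $p$. Let $p_*$ be the first value of $p$ at which $R$ is not d-convex.

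**Theorem 4 (Explosion at one edge).** W.h.p. $p_*\sim \ell/\{(u_1+u_2)n\}$, and for all $p<p_*$ the hull consists of $k$ isolated vertices. In $G(p_*)$, its size and its treewidth are both w.h.p.
$$n^{(u_1-u_2)/(u_1+u_2)+o(1)}.$$

The moral graph contains the underlying undirected graph. So one edge takes the largest junction-tree table of the reduced network from constant size to at least $\exp(n^{\Omega(1)})$ entries.

Averaging Theorems 3 and 4 over the query gives the following. We use that $U_2/U_1$ is distributed as the maximum of $k-1$ uniform variables.

**Corollary 2.** Let $R$ be a uniformly random $k$-set, with $k\ge2$ fixed.

1. If $p\sim\lambda\ell/n$, then $\mathrm{DRC}(R)$ converges in distribution to $1-\max(U_1-1/\lambda,0)$. Its mean tends to $1$ for $\lambda\le1$, and for $\lambda>1$ it tends to
$$\frac1\lambda+\frac{1-\lambda^{-k-1}}{k+1}.$$
2. In $G(p_*)$, for $0<x<1$,
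$$\mathbb P\{|\mathrm{CH}(R)|>n^x\}\to\Bigl(\frac{1-x}{1+x}\Bigr)^{k-1}.$$

### 5.2. Queries of linear size

When the average degree is bounded and a positive fraction of the variables is queried, the limit is deterministic and smooth.

**Theorem 5.** Let $p=c/n$ with $c>0$ fixed, and let $R$ be a uniformly random $k$-set with $k/n\to\rho\in(0,1)$. Put $\alpha=\log(1-\rho+\rho e^c)$. Then, in probability,
$$\frac mn\to\frac\alpha c,\qquad \mathrm{DRC}(R)\to1-\frac\alpha c\,\Psi\Bigl(1-\frac{(1-\rho)\alpha}{\rho e^c}\Bigr).$$

**Example 2.** For $\rho=0.05$, the limiting fractions of variables retained are as follows.

| Average degree $c$ | 2 | 4 | 6 | 8 |
|---|---|---|---|---|
| Ancestor set | 0.139 | 0.326 | 0.508 | 0.626 |
| D-convex hull | 0.070 | 0.237 | 0.470 | 0.616 |

## 6. Conclusion and Discussion

In an Erdős–Rényi DAG, a single common ancestor of two query variables typically forces almost the whole ancestral core into the minimum collapsible set. The size of that set then follows an explicit law.

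This has a consequence for benchmarks. On linked queries in these graphs, exact hull computation gains only polylogarithmically many vertices over leaf deletion. Large gains of the kind in Example 1 require local structure that the model lacks. It would be interesting to know whether they persist in random networks with clustering.

**Limitations.** The results are asymptotic and assume $p\to0$. The powers of $\log n$ have not been optimized and give no useful error bound at practical sizes. We do not claim to reproduce the numerical values of Heng, Guo and Sun (2026), whose paper does not fully specify the graph generator.

## Appendix A. Basic results

By Bernstein's inequality, a sum $Y$ of independent indicators with mean $\mu$ satisfies
$$\mathbb P\{|Y-\mu|>\mu/\ell+\ell^3\}\le2e^{-\ell^2/3}.\tag{1}$$

For a set $A\supseteq R$, the event $An(R)=A$ says that no vertex outside $A$ has a child in $A$, and that every vertex of $A\setminus R$ has one. Condition on $R$ and $A$, and relabel $A$ as $[m]$ in increasing order. The child sets in $G_A$ are then independent. That of $j$ is a $p$-random subset of $[j-1]$, conditioned to be non-empty if $j\notin R$.

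We call this the *conditional model*. Lemmas 3–5 refer to it. Our estimates in this model hold along arbitrary sequences of $(m,R)$ in the stated ranges, so they can be averaged over the conditioning.

**Lemma 3.** Put $w_j=p/(1-q^{j-1})$ for $j\ge2$, and $\Lambda=a+\ell+2$. Then $p\le w_j\le p+1/(j-1)$, and the following hold.

1. Given the states of any set of pairs, any $x$ other pairs are all non-edges with probability at most $q^x$.
2. The expected number of trees in $G_A$ that have $v$ vertices and contain a given vertex is at most $(4\Lambda)^{v-1}$. For trees inside $I\subseteq[m]\setminus\{1\}$, one may replace $\Lambda$ by $|I|\max_{j\in I}w_j$.
3. The expected number of connected unicyclic subgraphs with $v$ vertices is at most $av^2(4\Lambda)^{v-1}$.

*Proof.* The bound on $w_j$ follows from $1-q^x\ge px/(1+px)$.

For part 1, the unexposed pairs with a given tail are independent trials, possibly conditioned to include a success. This conditioning only lowers the probability of prescribed failures.

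Any $d\ge1$ prescribed edges with tail $j$ are present with probability at most $w_jp^{d-1}$. Give the pair $j\to i$ weight $w_j$. A tree is then present with probability at most the product of its weights, and the weights at each vertex sum to at most $\Lambda$. There are at most $4^{v-1}$ rooted plane trees with $v$ vertices. Summing over their embeddings one vertex at a time gives part 2.

In a unicyclic graph, the largest vertex of the cycle is the tail of two cycle edges. Deleting one of them leaves a spanning tree, and the graph is present with probability at most $p$ times the weight of that tree. The deleted edge has at most $v^2$ positions, which gives part 3. ∎

**Lemma 4.** The graph $G_A$ can be generated in two stages.

- Each $j\notin R$ independently chooses a child $f(j)$ uniformly in $[j-1]$. These edges form a forest $F$ with root set $R$.
- Independent numbers $p_j\le p$ with $\mathbb P(p_j\ge p/2)\ge1/2$ are drawn independently of $F$. Each remaining pair $j\to i$ then becomes an *extra edge* independently with probability $p_j$.

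Suppose that $a\le\ell$, condition on $F$, and let $X,Y$ be disjoint sets with no edge of $F$ between them. The number of tails of extra edges between $X$ and $Y$ is a sum of independent indicators with mean at least $p|X||Y|/(4\ell)$.

*Proof.* Give each pair an exponential clock of rate $-\log q$, and include the edge if the clock rings by time 1. For $j\notin R$, let $f(j)$ and $\sigma_j$ be the position and time of the first ring among the pairs with tail $j$.

The conditioning is $\sigma_j\le1$. Under it, $f(j)$ is uniform and independent of $\sigma_j$, and $\mathbb P(\sigma_j\le1/2)\ge1/2$. By lack of memory we may take $p_j=1-q^{1-\sigma_j}$, which is at least $p/2$ when $\sigma_j\le 1/2$. For $j\in R$, take $p_j=p$.

For $j\in X\cup Y$, let $n_j$ count the smaller vertices in the opposite set. Then $\sum_jn_j=|X||Y|$ and $pn_j\le\ell$. The probability that $j$ sends an extra edge across is at least $\frac12(1-e^{-pn_j/2})$. By concavity, this is at least $pn_j/(4\ell)$. ∎

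The *lineage* $\pi(v)$ is the vertex set of the path in $F$ from $v$ to its root. The *depth* of $v$ is $|\pi(v)|-1$. Put $F_v=\{x:v\in\pi(x)\}$. A *branch* is a set $F_v$ with $v$ of depth one.

**Lemma 5.** W.h.p. all lineages have at most $3\ell$ vertices and all degrees in $F$ are at most $3\ell$. If $m\to\infty$, then w.h.p. any tree of $F$ with more than $m/2$ vertices contains vertices $g,h$ of depth two, in different branches, with $|F_g|,|F_h|\ge m/\ell$.

*Proof.* The forest can be coupled as a subgraph of a uniform random recursive tree on $n$ vertices. That tree has height $(e+o(1))\log n$ (Pittel, 1994) and maximum degree $(1+o(1))\log_2n$ (Devroye and Lu, 1995) w.h.p.

Given their vertex sets, the trees of $F$ are uniform recursive trees. In the growing recursive tree, every vertex almost surely acquires infinitely many neighbours. Hence two vertices of depth two in different branches eventually appear. By Pólya's urn theorem, the proportions of vertices in their subtrees converge almost surely to positive limits. Since $1/\ell\to0$, the second claim follows. ∎

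The last lemma concerns $\mathbb D(n,p)$ itself. Its first part is the birth-process estimate of Simon et al. (1993) and Pittel and Tungol (2001), in the form we need.

**Lemma 6.** Let $p=\Theta(\ell/n)$, let $R=\{r_1<\dots<r_k\}$ with $k$ bounded, and put $t_i=p(n-r_i)$.

1. $\log(e^{pm}-1)=t_1+\log p+O_{\mathbb P}(1)$.
2. Let $k\ge2$. If $t_1+t_2+\log p\to-\infty$, then w.h.p. $R$ is not linked. If this quantity and $t_2$ both tend to $+\infty$, then w.h.p. $R$ is linked.

*Proof.* First let $k=1$, and scan the labels upwards from $r_1$. The gaps between successive ancestors are independent geometric variables $\gamma_i$ with parameters $1-q^i$. Thus $m>j$ exactly when $S_j:=p\sum_{i\le j}\gamma_i\le t_1$.

Uniformly in $j\le n$,
$$\operatorname{Var}S_j\le\sum_{i\ge1} q^i(p+1/i)^2=O(1),\qquad \mathbb ES_j=\sum_{i\le j}\frac p{1-q^i}=\log\frac{e^{pj}-1}{p}+O(1).$$
The second estimate follows by comparison with an integral, using $np^2\to0$. The mean has bounded increments in $j$, so Chebyshev's inequality gives part 1.

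For general $k$, we have $m\ge|An(r_1)|$, and $m$ is stochastically at most the same birth process started from $k$. Starting from $k$ omits $k-1$ gaps, which changes $S_j$ by $O_{\mathbb P}(1)$.

For part 2, the expected number of directed paths from $y$ to $x<y$ is $p(1+p)^{y-x-1}$. The expected number of treks between $r_i<r_j$ is therefore at most
$$p(1+p)^{r_j-r_i-1}+\sum_{y>r_j}p^2(1+p)^{2y-r_i-r_j-2}\le2pe^{t_i+t_j}.$$
This proves the first claim.

For the second, let $X_i$ be the set of ancestors of $r_i$ with labels at most $n-\lceil1/p\rceil$, for $i=1,2$. Part 1 gives $1-q^{|X_i|}\ge\min(1,pe^{t_i})e^{-O_{\mathbb P}(1)}$. If $X_1$ and $X_2$ intersect, then $R$ is linked. Otherwise, the number of remaining vertices with a child in both sets is conditionally binomial, with mean at least
$$\min\{1/p,\ e^{t_2},\ pe^{t_1+t_2}\}\,e^{-O_{\mathbb P}(1)}.$$
This tends to infinity in probability. ∎

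## Appendix B. Proofs of the main results

We abbreviate $T=T(R)$. From the proof of Theorem 1 onwards, $H=\mathrm{CH}(R)$.

### Proof of Proposition 1

Every vertex of a path is an ancestor of an endpoint or of a collider. Hence an inducing path between $u$ and $v$ lies in $An(u)\cup An(v)$. If these two sets are disjoint, no edge joins them, so there is no such path. This proves the second claim.

Now suppose that $T$ has an inducing path between $u$ and $v$. The path lies in $A$. If it leaves $T$, let $x$ be its topologically first vertex outside $T$. No parent of $x$ lies in $T$, so both path neighbours of $x$ are children of $x$. Then $x$ is a seed, a contradiction.

The path therefore lies in $T$, and all its interior vertices are colliders. It must be $u\to x\leftarrow v$ with $x\in An(\{u,v\})$, which contradicts acyclicity. ∎

### Proof of Lemma 1

Otherwise, some subpath has both endpoints in the set and a non-empty interior outside it. Its endpoints are non-adjacent and it has no colliders. It is therefore an inducing path. ∎

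### Proof of Lemma 2

Let $C\subseteq H$ be the set of children of $K$ in $H$. Every vertex of $K$ reaches $C$ by a directed path that stays in $K$ until its last step. Let $z$ be the topologically last vertex of $C$.

We claim that $K\subseteq An(z)$. Let $K'$ be a component of $G_{K\cap An(z)}$ containing a parent of $z$. If $K'\ne K$, there is an edge $x\to y$ with $x\in K'$ and $y\in K\setminus An(z)$. Follow a directed path through $K$ from $y$ to some $z'\in C$.

Then $z'\notin An(z)$, and $z\notin An(z')$ by the choice of $z$. So $z$ and $z'$ are non-adjacent. They are joined by a path with interior in $K\cap An(\{z,z'\})$, which is an inducing path. This contradiction proves the claim.

Every $u\in N(K)\setminus\{z\}$ is now joined to $z$ by a path with interior in $K\subseteq An(z)$, so $u$ is adjacent to $z$. Moreover, $u$ either lies in $C$ or is a parent of a vertex of $K$. In both cases it precedes $z$, and hence $u\in pa(z)$. ∎

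### Proof of Theorem 1, part 2

Work in the conditional model with $a\ge10\log\ell$, and take neighbourhoods in $G_A$. Note that $m\to\infty$.

Each in-degree is a sum of independent indicators with mean at most $pm+1+\log m=o(m)$. By Chernoff's bound, the event $\mathcal D$ that all in-degrees are at most $m/20$ holds w.h.p.

Fix a graph $\Gamma$ on a subset of $[m]$, a vertex $z$ of $\Gamma$, and a set $K\subseteq V(\Gamma)\setminus\{z\}$. Suppose that $|K|=s\le m/2$ and $|V(\Gamma)|\le s+2$. Then
$$\mathbb P\{\Gamma\subseteq G_A,\ \mathcal D,\ N(K)\subseteq fa(z)\}\le\mathbb P\{\Gamma\subseteq G_A\}\,e^{-0.4as}.\tag{2}$$
To see this, expose the edges of $\Gamma$ and all pairs with head $z$. If $|pa(z)|\le m/20$, at least $s(m-s-2-m/20)\ge0.4sm$ unexposed pairs join $K$ to the complement of $V(\Gamma)\cup fa(z)$. They must all be non-edges, so Lemma 3(1) applies.

Put
$$\eta=\sum_{s\ge1}(s+2)^4(4\Lambda)^{s+1}e^{-0.4as}.$$
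Since $e^{-0.4a}\le\ell^{-3}e^{-0.1a}$, we have $\eta=O(\Lambda^2e^{-0.4a})$ and $a\eta\to0$. Let $r_1<r_2$ be the two smallest members of $R$. The following statements hold w.h.p.

**(a)** There are no connected set $K$ with $|K|\le m/2$ and vertex $z$ such that $z\in N(K)\subseteq fa(z)$ and $K\cup N(K)$ spans a cycle.

If $N(K)=\{z\}$, then $K\cup\{z\}$ carries a connected unicyclic spanning subgraph. Otherwise $K\cup\{u,z\}$ does, for any $u\in N(K)\setminus\{z\}$. By (2) and Lemma 3(3), the probability that this happens together with $\mathcal D$ is at most $2a\eta$.

**(b)** There are no connected set $K$ with $|K|\le m/2$ and vertex $z\notin K$ such that $K$ contains $r_1$ or $r_2$ and $N(K)\subseteq fa(z)$.

If $N(K)\ne\emptyset$, then $K\cup\{z\}$ or some $K\cup\{u,z\}$ carries a spanning tree, and we use (2) and Lemma 3(2). If $N(K)=\emptyset$, we use a spanning tree of $K$ and the $s(m-s)$ non-edges leaving $K$. The total probability, together with $\mathcal D$, is $O(\eta)$.

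**(c)** The edge $r_2\to r_1$ is absent. This fails with probability $p$.

Assume (a)–(c). Let $K$ be a component of $G_{A\setminus H}$. Since $An(H)=A$, Lemma 2 gives $z\in N(K)\subseteq fa(z)$.

The vertex $r_1$ has no child in $A$, so it lies in $fa(z)$ only if $z=r_1$. By (c), one of $r_1,r_2$ therefore lies outside $fa(z)$. By (b), its component in $G_{A\setminus fa(z)}$ has more than $m/2$ vertices. That component is disjoint from $K$, because it contains a vertex outside $K$ and avoids $N(K)$. Hence $|K|<m/2$.

By (a), $N(K)=\{z\}$ and $K\cup\{z\}$ spans exactly $|K|$ edges. Each vertex of $K$ has a child in $A$, since $K\cap R=\emptyset$. So each has exactly one, and $z$ has no child in $K$. Thus $K$ contains all its ancestors and no seed, which gives $K\cap T=\emptyset$. It follows that $H=T$. ∎

### Proof of Theorem 1, part 1

By part 2, we may work in the conditional model with $a\le\ell$. Condition also on a forest $F$ satisfying Lemma 5. Any $d$ prescribed pairs are then extra edges with probability at most $p^d$.

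For an extra edge $e=(x\to y)$, put $\pi(e)=\pi(x)\cup\pi(y)$. We have
$$T\subseteq R\cup\bigcup_{e\text{ extra}}\pi(e),\qquad|\pi(e)|\le6\ell.\tag{3}$$
Indeed, take a directed path from a seed to $v\in T\setminus R$. If it uses an extra edge, then $v\in\pi(e)$ for the last such edge $e$. Otherwise $v$ lies on the lineage of the seed. That seed is then not a root, so it is the tail of an extra edge.

If $pm^2<\ell^{19}$, then (3) and Markov's inequality give $|T\setminus R|\le\ell^{21}$ w.h.p. Assume from now on that $pm^2\ge\ell^{19}$. Then $m\to\infty$ and $p=a^2/(pm^2)\le\ell^{-17}$.

**Step 1: clean edges.** Call an extra edge $e$ *clean* if it is the only extra edge with both ends in $\pi(e)$. A given pair is an unclean extra edge with probability at most $18\ell^2p^2$. The expected number of unclean edges is $O(\ell^4)$, so w.h.p. there are at most $\ell^5$.

Put $L=\ell^8/a$, so that $\ell^7\le L\le m/\ell$. Consider the sets $F_v$ and the complements of the trees of $F$. There are at most $2m$ such sets. Lemma 4, inequality (1) and a union bound show that w.h.p. the following holds.

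**(E)** If two of these sets are disjoint, have no forest edge between them, and have sizes at least $L$ and $m/\ell$ respectively, then a clean edge joins them.

Indeed, the mean in Lemma 4 is at least $\ell^6/4$, so more than $\ell^5$ extra edges join the two sets.

Lemma 1 gives two absorption rules.

**(R1)** If a clean edge $e$ joins different trees, then $\pi(e)\subseteq H$. Here $\pi(e)$ induces a trek between two members of $R$.

**(R2)** If a clean edge $e$ joins different branches of one tree, and $\pi(e)\cap H$ contains a vertex of depth two, then $\pi(e)\subseteq H$. Here $\pi(e)$ induces a cycle whose only collider is the root. The root and the vertex of depth two are non-adjacent, so both arcs between them are induced treks.

**Step 2: heavy vertices.** Call $v$ *heavy* if $|F_v|\ge L$. We show that w.h.p., if $R$ is linked, all heavy vertices lie in $H$.

If the tree containing a heavy vertex $v$ has at most $m/2$ vertices, apply (E) to $F_v$ and the complement of that tree. Rule (R1) gives $v\in H$.

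It remains to treat a tree $B$ with more than $m/2$ vertices. Take $g,h\in B$ as in Lemma 5. We first find a heavy vertex of depth two in $B\cap H$.

If $m-|B|\ge L$, apply (E) to $F_g$ and $[m]\setminus B$. Rule (R1) gives $g\in H$.

Suppose instead that $m-|B|<L$. Let $Z$ be the set of vertices of $B$ whose lineage has no heavy vertex of depth two. Then $|Z|\le1+3\ell+9\ell^2L\le10\ell^2L$. Every edge between different trees has an endpoint outside $B$. The expected number of such edges that are unclean or have no endpoint in $B\setminus Z$ is therefore at most
$$18\ell^2p^2Lm+pL(L+|Z|)=O(p\ell^{10})+O\bigl(\ell^{18}/(pm^2)\bigr)=o(1).$$
So w.h.p. every edge between different trees is clean and meets $B\setminus Z$. If $R$ is linked, at least one edge between different trees exists. Rule (R1) then gives the required vertex.

Call this vertex $y$. One of $g,h$, say $g$, lies in a different branch from $y$. Applying (E) and (R2) to $F_y,F_g$ gives $g\in H$. Applying them to $F_g,F_h$ gives $h\in H$. Every heavy non-root vertex of $B$ lies in a different branch from $g$ or from $h$, so one more application puts it in $H$.

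**Step 3: the remaining vertices.** Assume that $R$ is linked. Call the roots and the heavy vertices *anchors*. They all lie in $H$, and the lineage of an anchor consists of anchors.

Let $v^*$ be the first anchor on the lineage of $v$. The classes $\{v:v^*=u\}$ have at most $1+3\ell L$ vertices each. A forest edge between two different classes joins their anchors.

Call an extra edge $x\to y$ *local* if $x^*$ and $y^*$ are equal or adjacent in $F$. The expected number of local edges is $O(pm\ell^2L)=O(\ell^{10})$, so w.h.p. there are at most $\ell^{11}$.

Let $e=(x\to y)$ be clean and not local. Together with the forest paths from $x$ to $x^*$ and from $y$ to $y^*$, it forms an induced trek between two anchors. Lemma 1 gives $\pi(e)\subseteq H$. By (3),
$$|T\setminus H|\le6\ell(\ell^5+\ell^{11})\le\ell^{21}.\qquad∎$$

### Proof of Proposition 2

A *configuration* on an ordered set consists of a graph with decreasing edges and a subset $R$, such that every vertex outside $R$ has a child. Given $A=[m]$, a configuration with $d$ edges has probability proportional to
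$$(p/q)^d\{\rho/(1-\rho)\}^{|R|}.$$

The core contains $R$ and is closed under taking children, and each vertex outside it has exactly one child. A configuration with core $S$ therefore determines

- a configuration on $S$ whose core is all of $S$, and
- one child in $[j-1]$ for each $j\notin S$.

Conversely, any such pair of choices gives a configuration with core $S$, because the second choice creates no seeds and no edges leaving $S$.

The total weight of the first choice depends only on $|S|$, by order-preserving relabelling. The total weight of the second is $(p/q)^{m-|S|}\prod_{j\notin S}(j-1)$. ∎

### Proof of Theorem 2

We use the fact that a sum of independent indicators with integer mean has that mean as a mode (Darroch, 1964).

It suffices to prove the theorem when each vertex joins $R$ independently with probability $\rho$. In that model, $|R|=k$ has probability at least $1/(n+1)$. For bounded $k$, each particular $k$-set has probability $n^{-O(1)}$. Conditioning on either event preserves a failure probability of $n^{-\omega(1)}$.

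Condition on $A=[m]$, but not on $R$. The pairs consisting of the child set of $j$ and the indicator of $j\in R$ are independent over $j$. We may assume $m>\ell^{11}$, since otherwise the claim is trivial.

Let $I$ consist of the $b=\lceil m/\ell^5\rceil$ largest labels. We estimate $|T\cap I|$ in two ways. All estimates below fail with probability $n^{-\omega(1)}$.

**First estimate.** Condition on $|T|=\tau$, and choose $\theta\in[0,\infty]$ with
$$1+\sum_{j=2}^m\frac\theta{\theta+j-1}=\tau.$$
Put $\hat\beta=\theta/(\theta+m)$, interpreting endpoint values by continuity. Comparison with an integral gives
$$|\tau-m\Psi(\hat\beta)|\le1.\tag{4}$$

By Proposition 2, $T$ is distributed as the set of successes of independent trials with probabilities $\theta/(\theta+j-1)$, conditioned on there being $\tau$ successes. The first trial always succeeds. The conditioning event has probability at least $1/(m+1)$. Hence (1) gives
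$$|T\cap I|=(1+o(1))b\hat\beta+O(\ell^3).\tag{5}$$
We now drop the conditioning on $|T|$ and regard $\hat\beta$ as a function of $|T|$.

**Second estimate.** Vertices are seeds independently, with probabilities
$$\beta_j=\frac{\rho+(1-\rho)\,\mathbb P\{\mathrm{Bin}(j-1,p)\ge2\}}{\rho+(1-\rho)\,\mathbb P\{\mathrm{Bin}(j-1,p)\ge1\}}.$$
For $j\in I$, each binomial tail is $1+o(1)$ times the corresponding tail of a Poisson variable with mean $a$. This is checked along subsequences on which $a$ tends to zero, to a positive limit, or to infinity. Thus $\beta_j=(1+o(1))\beta$ uniformly on $I$. By (1), the set $I$ contains $(1+o(1))b\beta+O(\ell^3)$ seeds.

We claim that
$$|T\cap I|=(1+o(1))b\beta+O(\ell^5).\tag{6}$$
The count of seeds gives the lower bound. If $a>\ell$, then $\beta=1-o(1)$ and the upper bound is trivial. So let $a\le\ell$.

We have $b\max_Iw_j=O(\ell^{-4})$. By Lemma 3(2), averaged over $R$, every component of $G_I$ has at most $\ell^2$ vertices. A non-seed vertex of $T\cap I$ lies in the same component as a seed that has a child in $I$.

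The probability that $j\in I$ is such a seed is at most $bp(\rho+a)$ divided by the denominator of $\beta_j$. The numerator of $\beta_j$ is at least a constant times $\max\{\rho,\min(a^2,1)\}$. As $bp\le2a\ell^{-5}$, this probability is $O(\ell^{-3}\beta_j)$. By (1), there are $O(\ell^{-3}b\beta+\ell^3)$ such seeds. Multiplying by $\ell^2$ proves (6).

**Conclusion.** Equations (5) and (6) give $\hat\beta=(1+o(1))\beta+O(\ell^{10}/m)$. The representation
$$\Psi(x)=\int_0^1\frac{x\,dy}{y+x(1-y)}$$
shows that $\Psi$ is increasing and concave on $[0,\infty)$, with $\Psi(0)=0$. Therefore $\Psi((1+o(1))\beta)=(1+o(1))\Psi(\beta)$ and $|\Psi(x)-\Psi(x')|\le\Psi(|x-x'|)$. Since $m\Psi(O(\ell^{10}/m))=O(\ell^{11})$, the theorem follows from (4). ∎

### Proof of Theorem 3

Lemma 6(1) gives all the estimates of $m$. Lemma 6(2) shows that $R$ is w.h.p. unlinked in phase 1 and linked in the other phases. Part 1 follows from Proposition 1.

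**Part 2.** We prove a slightly stronger statement, which is needed for Theorem 4.

**(★)** If $1/2<\lambda u_1<1$, then w.h.p. either $R$ is not linked or the conclusions of part 2 hold.

In this range, w.h.p. $a=n^{\lambda u_1-1+o(1)}$. Thus $a\to0$, $\rho=o(a^2)$, and $pm^2$ is at least a positive power of $n$. It follows that $\beta\sim a/2$ and $\Psi(\beta)\sim(a/2)\log(1/a)$. Corollary 1 gives the size of $H$, which also bounds its treewidth from above.

For the lower bound, work in the conditional model and condition on a forest satisfying Lemma 5. Put $d=\lfloor pm^2/\ell^3\rfloor=o(m)$. Suppose that $G_A$ has treewidth less than $d$. Then there is a partition $[m]=S\cup X\cup Y$ with $|S|\le d$, with $|X|,|Y|\le2m/3$, and with no edge between $X$ and $Y$ (Robertson and Seymour, 1986). In particular, $|X|,|Y|\ge m/4$.

The sets $X$ and $Y$ are unions of components of $F-S$, and there are at most $k+3\ell d$ components. The number of candidate partitions is therefore $\exp\{O(\ell d)\}=\exp\{O(pm^2/\ell^2)\}$. By Lemma 4, each has no crossing extra edge with probability at most $\exp\{-pm^2/(64\ell)\}$.

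So w.h.p. $G_A$ has treewidth at least $d$. Deleting leaves does not change a treewidth of at least two, and deleting $T\setminus H$ lowers it by at most $\ell^{21}$. This proves (★).

**Parts 3 and 4.** Here w.h.p. $a=(\lambda u_1-1+o(1))\ell$. By the proof of Theorem 1(2), w.h.p. $H=T$ and each component $K$ of $G_{A\setminus H}$ has at most $m/2$ vertices and a single neighbour.

For $s\le m/2$ we have
$$s(m-s-1)=m-2+(s-1)(m-s-2)\ge m-2+0.4m(s-1).$$
By Lemma 3, the expected number of vertices in such sets $K$, in the conditional model, is at most
$$\sum_{1\le s\le m/2}s(s+1)\,m(4\Lambda)^sq^{s(m-s-1)}=O(m\Lambda e^{-a})=n^{2-\lambda u_1+o(1)}.$$
Markov's inequality gives part 4 and the upper bound in part 3.

For the lower bound, consider the $\lfloor1/(p\ell)\rfloor=n^{1-o(1)}$ largest labels of $[m]$, omitting those in $R$. Independently, each has exactly one child with probability $e^{-(1+o(1))a}$. The number that do is concentrated around its mean $\mu=n^{2-\lambda u_1+o(1)}$.

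Each of these vertices has a parent with probability $O(1/\ell)$, independently of its own children. By Markov's inequality, w.h.p. at least $\mu/2$ of them have one child and no parent. These vertices lie outside $T$. ∎

### Proof of Theorem 4

Put $\lambda=1/(u_1+u_2)$ and $J=(u_1-u_2)/(u_1+u_2)$. Then $1/2<\lambda u_1<1$ and $2\lambda u_1-1=J$. Let $p_0$ solve
$$p_0(2n-r_1-r_2)+\log p_0=0,$$
so that $p_0\sim\lambda\ell/n$.

W.h.p. $G(2p_0)$ has no edge inside $R$. The expected number of its directed paths with $d$ edges is at most $n(2np_0)^d/d!$. So for a large constant $C$, w.h.p. none of them has more than $C\ell$ edges.

When $R$ spans no edge, it is d-convex exactly when it is not linked. One direction is Proposition 1. For the other, a shortest trek between members of $R$ is an inducing path. It therefore suffices to study the first time $p_c$ at which $R$ is linked.

Fix $\varepsilon>0$. Let $\mathcal B$ be the set of graphs in which

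- $R$ is linked,
- no directed path has more than $C\ell$ edges, and
- the size or the treewidth of the hull lies outside $[n^{J-\varepsilon},n^{J+\varepsilon}]$.

Write $\mathbb P_p$ and $\mathbb E_p$ for probability and expectation under $\mathbb D(n,p)$. Since (★) holds along every sequence $p\sim\lambda\ell/n$,
$$\delta:=\sup\{\mathbb P_p(\mathcal B):|p/p_0-1|\le\ell^{-1/2}\}\to0.$$
Put $\omega=\min(\delta^{-1/2},\ell^{1/2})$ and $p_\pm=p_0(1\pm\omega/\ell)$. At $p_\pm$, the quantity $t_1+t_2+\log p$ equals $\pm(1+o(1))\omega$. Lemma 6 gives $p_c\in[p_-,p_+]$ w.h.p.

We finish with the pivotal-edge computation familiar from Russo's formula. Call an edge *pivotal* if $R$ is linked and deleting that edge makes it unlinked. Summing over the edge added at time $p_c$ and integrating over its label gives
$$\mathbb P\{p_c\in[p_-,p_+],\ G(p_c)\in\mathcal B\}=\int_{p_-}^{p_+}\mathbb E_p\bigl[\mathbf 1_{\mathcal B}\cdot\#\{\text{pivotal edges}\}\bigr]\frac{dp}p .$$
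A pivotal edge lies on every trek between members of $R$. On $\mathcal B$ there are thus at most $2C\ell$ pivotal edges. The integral is at most
$$2C\ell\,\delta\log(p_+/p_-)=O(\delta\omega)\to0.\qquad∎$$

### Proof of Theorem 5

First let each vertex join $R$ independently with probability $k/n$, and scan the labels upwards. When $i$ vertices of $A$ have been found, the next label belongs to $A$ with probability $1-(1-k/n)q^i$.

The gaps between members of $A$ are therefore independent geometric variables with parameters bounded away from zero. For fixed $y,\varepsilon>0$, the sum of the first $\lfloor yn\rfloor$ gaps is within $\varepsilon n$ of
$$n\int_0^y\frac{dx}{1-(1-\rho)e^{-cx}}=\frac nc\log\frac{e^{cy}-1+\rho}{\rho},$$
except with exponentially small probability. The right side is strictly increasing in $y$ and equals $n$ at $y=\alpha/c$. Hence $m/n\to\alpha/c$ in probability. This remains true after conditioning on $|R|=k$, which has probability at least $1/(n+1)$.

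W.h.p. $R$ spans an edge, and so is linked. Since $a\to\alpha$ and $e^\alpha-1+\rho=\rho e^c$, Corollary 1 gives the stated limit. ∎
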